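\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\musp}{\mu^{(sp)}}

\title{Hidden circuit and response from one spontaneous spike train,\\
in non-refractory nonlinear Integrate-and-Fire networks\\
with saturating synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
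We consider finite networks of conductance based Integrate-and-Fire neurons in continuous time, with independent white noises, saturating exponential synapses, and no refractory period, delay or autapse. Each neuron has its own unknown current-voltage curve, which is confining and has two bounded derivatives. It has one excitatory and one inhibitory reversal potential, neither lying between reset and threshold. We prove that the law of the spontaneous spike train of a single neuron determines the network upstream of it: the number of neurons, the graph, all synaptic parameters, the noise intensities, and the whole current-voltage curve of every neuron that receives a synapse. For a neuron without input it determines exactly the interspike interval law. No genericity, analyticity or weak coupling is assumed. Consequently, one spontaneous spike train determines the response, linear or not, to any bounded current injected in the upstream neurons that receive a synapse, in units fixed by capacitance, reset and threshold. The proof continues the spike statistics analytically in the number of spikes of a burst. It establishes uniqueness and gives no bound on the recording time.
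\end{abstract}

\section{Introduction}

A neuron fires even when no stimulus is presented, and an extracellular electrode returns only the times of these spikes. If weak currents $S_k(t)$ are injected in the neurons $k$ of a network, the average of an observable $f$, such as a rate or a delayed correlation, changes to first order by
\begin{equation}\label{eq:conv}
\delta^{(1)}[f](t)=\sum_k (K_{f,k}*S_k)(t).
\end{equation}
In equilibrium statistical physics such kernels can be read from the unperturbed fluctuations \cite{kubo}. One would like, in the same way, to predict the response of a neuronal network from its spontaneous spikes.

Cessac, Ampuero and Cofr\'e \cite{cac} developed this idea for spike trains with unbounded memory. They wrote $\delta^{(1)}[f]$ as a series of spontaneous correlations between $f$ and the variation $\delta\phi$ of the logarithm of the transition probabilities. They then computed $\delta\phi$, under approximations, for the generalized Integrate-and-Fire (gIF) model of \cite{rd} with known parameters. Three obstacles separate such a formula from a prediction based on spontaneous spikes alone.

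\begin{enumerate}[(i)]
\item \textbf{The conjugate observable is unknown.} The variation $\delta\phi$ describes the stimulated system. It depends on subthreshold currents, which are not recorded and need not be linear in the voltage.
\item \textbf{Most neurons are hidden.} Their number, wiring and dynamics are unknown. The effect of this incomplete sampling is one of the questions of \cite{clm} on which \cite{cac} ends.
\item \textbf{A recorded neuron acts on its own input.} A spike carries information about the hidden input, and it also changes that input through feedback loops. Spontaneous correlations mix the two effects.
\end{enumerate}

We show that none of these obstacles prevents identification in the Integrate-and-Fire (IF) networks of section \ref{sec:model}. These networks are finite and driven by white noise. They have saturating conductance based synapses, with two reversal potentials per neuron outside the interval between reset and threshold, and no refractory period, delay or autapse. Theorem \ref{th:main} gives a necessary and sufficient condition for two of them to produce the same spike statistics at a recorded neuron. Their parts upstream of that neuron must be identical, except that a neuron without input may be replaced by another with the same interspike interval law. The current-voltage curves range over an infinite-dimensional class of $C^2$ functions. There is no exceptional set of parameters, so homogeneous lattices and other symmetric networks are covered.

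\paragraph{Fluctuation-response relations (obstacle (i)).}
Exact relations for noisy IF neurons were obtained by Lindner \cite{lindner} and extended in \cite{klett}. They involve correlations with the membrane potential. Zheng and Lu \cite{zheng} express the response of a general jump process with memory through its spontaneous trajectories, once the perturbation of its transition rates is specified. Here the potential is not observed, and the action of a current on the transition rates has to be found.

\paragraph{Networks with hidden neurons (obstacles (ii) and (iii)).}
When all neurons are recorded, IF models can be fitted through first passage densities \cite{pps,mc}, and identifiability results are available for nonlinear Hawkes processes \cite{srr}. Hidden neurons and strong recurrence bias the inferred couplings \cite{brinkman,das}. The closest positive results we know are the following. Wakhloo and Mizera \cite{wm} recover the effective monosynaptic connection between two recorded neurons, in a limit of large size and high frequency. Jin and Huang \cite{jh} locate latent components of linear Hawkes processes from several observed ones, under rank and path conditions. For deterministic systems, reconstruction from one generic observable goes back to Takens \cite{takens}. In our setting every hidden neuron has its own noise, and one recorded neuron is enough.

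\paragraph{Inverse problems for one neuron.}
Bal and Chou \cite{bc} reduced the recovery of a drift from an exit time law to an inverse Sturm--Liouville problem. They found that the drift must already be known on part of the domain. We use this reduction below the reset. The missing part, between reset and threshold, is supplied by the spontaneous synaptic input.

\medskip
The paper is organized as follows. Section \ref{sec:setting} presents the model and the results. Section \ref{sec:bursts} contains the main idea. A very fast burst of $z$ spikes weights the hidden state by $e^{zu}$, where $u$ measures the synaptic input, and it acts on the hidden network through factors $\beta^z$, where $\beta$ measures synaptic saturation. The statistics can therefore be continued to all real $z$. Bursts of size zero, and pairs of bursts of opposite sizes, then probe the input without disturbing it. In section \ref{sec:recon} we deduce the parameters of the neuron and the joint law of its presynaptic trains, and we repeat the argument upstream. Section \ref{sec:disc} discusses the assumptions.

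\section{Conductance based networks with unknown current-voltage curves}\label{sec:setting}

\subsection{The model}\label{sec:model}

A network is built on a finite directed graph without loops or multiple edges. We write $j\to k$ for a synapse from $j$ to $k$. Units are chosen so that each neuron has capacitance $1$, reset $0$ and threshold $1$. Neuron $k$ fires when its potential $V_k$ reaches $1$, and its spike train $\omega_k$ is the counting measure of these times. The dynamics is
\begin{align}
dV_k&=\big(b_k(t,V_k)+S_k(t)\big)\,dt+\sigma_k\,dB_k-\omega_k(dt),\label{eq:V}\\
b_k(t,v)&=F_k(v)+\sum_{j\to k}G_{kj}\,\alpha_{kj}(t)\,(E_{kj}-v),\label{eq:b}\\
d\alpha_{kj}&=-\frac{\alpha_{kj}}{\tau_{kj}}\,dt+(1-\beta_{kj})\big(1-\alpha_{kj}(t^-)\big)\,\omega_j(dt).\label{eq:alpha}
\end{align}
The $B_k$ are independent Brownian motions. The stimulus $S$ is zero unless stated otherwise. The variable $\alpha_{kj}\in[0,1]$ is a fraction of open channels, and each presynaptic spike multiplies the closed fraction by $\beta_{kj}$. This is the kinetic synapse of \cite{dms} with instantaneous transmitter pulses. The word \emph{network} always includes the following conditions.

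\begin{enumerate}[(M1)]
\item $\sigma_k>0$. The current-voltage curve $F_k$ is $C^2$ on $(-\infty,1]$, its derivatives $F_k'$ and $F_k''$ are bounded, and $\liminf_{v\to-\infty}F_k(v)/|v|>0$.
\item $G_{kj}>0$, $\tau_{kj}>0$ and $0<\beta_{kj}<1$.
\item $E_{kj}\in\{E_k^+,E_k^-\}$, where $E_k^+\ge1$ and $E_k^-\le0$.
\end{enumerate}

The leaky and the exponential IF neurons satisfy (M1). Between spikes the equations have Lipschitz coefficients. Spikes do not accumulate, because the drifts are bounded on $[0,1]$. Thus $(V,\alpha)$ is a well defined strong Markov process, with $V_k\in(-\infty,1)$.

A \emph{source} is a neuron that receives no synapse. Its train is a renewal process. The network \emph{upstream} of a set $O$ of neurons consists of $O$, of all neurons from which a directed path leads to $O$, and of all synapses onto these neurons. It evolves autonomously.

\subsection{Changing the drift}

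Let $\WW$ be the law obtained by setting all drifts to zero. Under $\WW$, given the initial state, the neurons are independent, and neuron $k$ fires when $V_k(0)+\sigma_kB_k$ first reaches $1,2,\dots$. Its interspike intervals have density $p_{\sigma_k}$, where
\[
p_\sigma(h)=(2\pi\sigma^2h^3)^{-1/2}\,e^{-1/(2\sigma^2h)}.
\]
The drifts have linear growth. By Girsanov's theorem \cite[\S3.5]{ks}, the law of the network is therefore equivalent to $\WW$ on each interval $[0,T]$. In particular:

\begin{quote}
\textbf{(AC)} Given the initial state, every list of spike counts on $(0,T]$ has positive probability. Given these counts, the law of the spike times is equivalent to Lebesgue measure.
\end{quote}

All this remains true for a \emph{driven network}, in which some variables $\alpha$ are replaced by bounded functions, of either sign, of time and of the initial state. We say that a variable $Y$ has a Gaussian tail if $\EE e^{\eta |Y|^2}<\infty$ for some $\eta>0$.

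\begin{lemma}\label{lem:drift}
Consider a possibly driven network on $[0,T]$ such that $V(0)$ has a Gaussian tail. Then $V^*=\sup_{[0,T]}|V|$ has a Gaussian tail. Let $\epsilon_l(t)$ be complex progressively measurable processes with $|\epsilon_l(t)|\le e(t)(1+|V_l(t)|)$, where $e$ is deterministic. Put $\delta=\|e\|_{L^2(0,T)}$ and
\[
X=\sum_l\Big(\frac1{\sigma_l}\int_0^T\epsilon_l\,dB_l-\frac1{2\sigma_l^2}\int_0^T\epsilon_l^2\,dt\Big).
\]
There is $\delta_0>0$ such that, for $\delta\le\delta_0$,
\[
\|X\|_p\le C_p\,\delta\quad(1\le p<\infty),\qquad \|e^X\|_2\le C.
\]
\end{lemma}

\begin{proof}
Gronwall's lemma, applied from the last reset or from time $0$, gives $V^*\le C(1+|V(0)|+\sup_{[0,T]}|B|)$. This proves the first claim, and the bound on $\|X\|_p$ follows from the Burkholder--Davis--Gundy inequality. Write $\mathrm{Re}\,X=M+N$, where $M$ is the stochastic integral. Then $\langle M\rangle+|N|\le C\delta^2(1+V^*)^2$, and
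\[
\EE e^{2\mathrm{Re}X}\le\big(\EE e^{4M-8\langle M\rangle}\big)^{1/2}\big(\EE e^{8\langle M\rangle+4N}\big)^{1/2}.
\]
The first factor is at most $1$. The second is bounded for small $\delta$.
\end{proof}

For real $\epsilon$, $e^X$ is the density of the law in which $\epsilon$ is added to the drift. We use two consequences. First, this law converges in total variation to the original one as $\delta\to0$. Second, suppose that $\epsilon$ is a finite linear combination of fixed processes with coefficients holomorphic in a parameter. Then $\EE[He^X]$ is holomorphic for bounded $H$, on any open set where $\delta\le\delta_0$, by the theorems of Morera and Fubini.

\subsection{Spontaneous activity}

\begin{lemma}\label{lem:erg}
A network has a unique stationary law $\musp$, and it is ergodic. From any initial state, the time average of a bounded function of the path of $V$ on a bounded interval converges almost surely to its $\musp$-average. Under $\musp$, $V(0)$ has a Gaussian tail, $\alpha$ is a function of the past spikes, and every neuron fires infinitely often in both time directions.
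\end{lemma}

\begin{proof}
By (M1) there are $\gamma,C>0$ with $b_k(t,v)\ge-\gamma v-C$ for $v\le0$. Integrate from the last time at which $V_k\ge0$, or from time $0$ if there is none. This gives
\begin{equation}\label{eq:tail}
-V_k(t)\le e^{-\gamma t}|V_k(0)|+\frac C\gamma+\sigma_k\sup_{0\le s\le t}\Big|\int_s^te^{-\gamma(t-r)}dB_k(r)\Big|.
\end{equation}
The last term has a Gaussian tail, uniformly in $t$.

\emph{Existence.} Under $\WW$, the probability that $V_k(1)>1-\eta$ is $O(\eta)$, uniformly in the initial state. The relative entropy of the network with respect to $\WW$ on $[0,1]$ is bounded when $V(0)$ is bounded. So this probability also tends to $0$ with $\eta$ for the network, uniformly for bounded $V(0)$. Together with \eqref{eq:tail}, this shows that the laws of $(V,\alpha)(t)$, $t\ge1$, are tight in the state space. Under $\WW$, each spike time is almost surely continuous at any given initial state. The Girsanov densities are then continuous in probability, hence in $L^1$ by Scheff\'e's lemma. The process is therefore Feller, and the Krylov--Bogoliubov theorem gives a stationary law.

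\emph{Uniqueness.} We use a change of measure of the kind found in \cite{hms}. Two solutions of \eqref{eq:alpha} driven by the same train differ by at most $e^{-t/\tau_{kj}}$. So, in a stationary regime, $\alpha$ is a function of the past spikes. Moreover, for two initial states with the same $V(0)$, the drifts, seen as functions of the path of $V$, differ by at most $Ce^{-ct}(1+|V(t)|)$. By \eqref{eq:tail} this is almost surely square integrable on $[0,\infty)$ under both laws. The two laws of $V$ are therefore equivalent on $[0,\infty)$.

From any initial state, the law of $V(1)$ is equivalent to Lebesgue measure, since this holds under $\WW$. Hence the laws of $V|_{[1,\infty)}$ are equivalent for all initial states. Two distinct ergodic stationary laws would be separated by a time average, so there is only one. The remaining claims follow from Birkhoff's theorem, \eqref{eq:tail} and (AC).
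\end{proof}

\subsection{Main results}

We compare two networks, possibly of different sizes. A tilde marks the objects attached to the second one.

\begin{theorem}\label{th:main}
Consider two networks \eqref{eq:V}--\eqref{eq:alpha} satisfying (M1)--(M3), with a common nonempty set $O$ of recorded neurons. The set $O$ may consist of one neuron. The following are equivalent.
\begin{enumerate}[(a)]
\item The trains $\omega_O=(\omega_k)_{k\in O}$ have the same stationary law in both networks.
\item There is a graph isomorphism between the two networks upstream of $O$, equal to the identity on $O$, which preserves $(G,E,\tau,\beta)$ at every synapse, $\sigma$ at every neuron, the function $F$ on $(-\infty,1]$ at every neuron that is not a source, and the interspike interval law at every source.
\end{enumerate}
If they fail, the two laws of $\omega_O$ on $[0,\infty)$ are mutually singular, whatever the initial states.
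\end{theorem}

In particular, a strongly connected network with at least two neurons is completely determined by one infinite spike train of any of its neurons.

\begin{corollary}\label{cor:resp}
In the setting of Theorem \ref{th:main}, assume (a) and identify the upstream networks through (b). Apply to the spontaneous regime, from a time $t_0$, a bounded deterministic stimulus $S$ supported on upstream neurons that are not sources. Then the joint law of the upstream trains is the same in both networks. For every bounded observable $f$ of these trains on a bounded past window, the first order response has the form \eqref{eq:conv}, with kernels $K_{f,k}\in L^2(0,\infty)$ that are the same in both networks.
\end{corollary}

\section{From bursts to synaptic input}\label{sec:bursts}

\subsection{Setting}\label{sec:setup}

Until the proof of Theorem \ref{th:main} in section \ref{sec:up}, we assume (a) and fix $k\in O$. Every definition applies to both networks. Constants may depend on both networks and on the time horizon.

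Condition the stationary process on the event that $k$ fires in $(0,1]$, and move the origin of time to the first such spike. By the strong Markov property, we obtain the network started from some law $\rho$ with $V_k(0)=0$. By Lemmas \ref{lem:drift} and \ref{lem:erg}, $V(0)$ has a Gaussian tail under $\rho$. Call this process $\PP$. The construction uses only $\omega_k$, so $\omega_O$ has the same law on $(0,\infty)$ under $\PP$ and $\tilde\PP$.

We drop the index $k$ from $\sigma,F,b$. We number the presynaptic neurons of $k$ by $j=1,\dots,m$, and write $\alpha_j,G_j,E_j,\tau_j,\beta_j$ for their synapses onto $k$. From now on $\alpha=(\alpha_1,\dots,\alpha_m)$. Each $\alpha_j$ stays in $[0,1]$ and decreases at rate at most $1/\tau_j$. Therefore
\begin{equation}\label{eq:TV}
\text{the total variation of $\alpha$ on $[0,T]$ is bounded by a deterministic constant.}
\end{equation}

We need to prescribe the output of $k$. Let $\nu=\sum_az_a\delta_{t_a}$ be a finite sum with $t_a>0$ and $z_a\in\RR$. Remove neuron $k$, and in each outgoing synapse $k\to l$ let $y=1-\alpha_{lk}$ be
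\begin{equation}\label{eq:y}
y^\nu(t)=y(0)\,e^{-t/\tau_{lk}}\beta_{lk}^{\nu(0,t]}+\frac1{\tau_{lk}}\int_0^te^{-(t-r)/\tau_{lk}}\beta_{lk}^{\nu(r,t]}\,dr.
\end{equation}
Thus $y$ is multiplied by $\beta_{lk}^{z_a}$ at time $t_a$. When $\nu$ is a spike train, this is the solution of \eqref{eq:alpha}. Let $\PP^\nu$ be the law of this driven network, started from $\rho$. Under $\PP^\nu$ the incoming variables $\alpha_j$ and the drift $b$ are still defined by \eqref{eq:b}--\eqref{eq:alpha}, and \eqref{eq:TV} holds.

\subsection{Transition densities}

Define
\[
U(t,v)=\frac1{\sigma^2}\int_0^vb(t,w)\,dw,\qquad u(t)=U(t,1),\qquad
q=\frac{b^2}{2\sigma^2}+\frac12\partial_vb+\partial_tU.
\]
Here $\partial_t$ is the derivative between presynaptic spikes. At such a spike $r$ we put $\Delta U(r,v)=U(r,v)-U(r^-,v)$. Sums and products over $r$ run over these spikes. The function $u$ is bounded, and so is its total variation on $[0,T]$.

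For $s<t$ and $h=t-s$, let $\bar V$ be a Brownian motion of variance $\sigma^2$, started from $0$ at time $s$ and conditioned to reach $1$ for the first time at $t$. Then $1-\bar V$ is a three-dimensional Bessel bridge:
\begin{equation}\label{eq:bridge}
\bar V(s+hx)=1-\big|(1-x)e_1+\sigma\sqrt h\,\mathbf b(x)\big|,\qquad 0\le x\le1,
\end{equation}
where $\mathbf b$ is a standard Brownian bridge in $\RR^3$ and $e_1$ is a unit vector. Averaging over $\mathbf b$ only, put
\[
\ell(s,t)=\EE_{\mathbf b}\exp\Big(-\int_s^tq(r,\bar V(r))\,dr-\sum_{s<r\le t}\Delta U(r,\bar V(r))\Big),\qquad \ell(t,t)=1.
\]
This representation of first passage densities is classical, see for instance \cite{ik}. Finally, $\int_0^1q(t,v)\,dv=Q(\alpha(t))$ for a polynomial $Q$ on $\RR^m$. For $\cI\subset(0,T]$, put
\begin{equation}\label{eq:Theta}
\Theta(\cI)=\exp\Big(-\int_\cI Q(\alpha(t))\,dt\Big)\prod_{r\in\cI}\int_0^1e^{-\Delta U(r,v)}\,dv.
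\end{equation}
By \eqref{eq:TV}, $\Theta(\cI)$ lies between two positive constants.

\begin{lemma}\label{lem:dens}
\begin{enumerate}[(i)]
\item Let $t_0=0$ and let $t_1<t_2<\cdots$ be the spikes of $k$. Let $H\ge0$ be a function of $t_1,\dots,t_n$ and of the other trains on $(0,t_n]$. Then
\[
\EE[H]=\int_{0<t_1<\dots<t_n}\EE^{\delta_{t_1}+\dots+\delta_{t_n}}\Big[H\prod_{a=1}^np_\sigma(t_a-t_{a-1})\,e^{u(t_a)}\,\ell(t_{a-1},t_a)\Big]\,dt_1\cdots dt_n.
\]
\item There is $h_0\in(0,1)$, which we take common to both networks, with the following property. Every product of factors $\ell$ over disjoint subintervals of $(0,T]$ of length less than $h_0$ lies between two positive constants. On $\{0\le t-s<h_0\}$, $\ell$ is continuous at each $(s,t)$ such that neither $s$ nor $t$ is a presynaptic spike.
\item Let $\cI\subset(0,T]$ be a finite union of half-open intervals with dyadic endpoints. Tile it by cells $(s,s+h]$, where $h$ is a negative power of $2$, and let $\Pi_h$ be the product of $\ell$ over the cells. For every $\nu$ and every bounded function $H$ of the initial state and of the spikes on $(0,T]$,
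\[
\EE^\nu[H\,\Pi_h]\longrightarrow\EE^\nu[H\,\Theta(\cI)]\qquad(h\to0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Girsanov density with respect to $\WW$, at time $t_n$, is a product over neurons. By It\^o's formula for $U(t,V_k(t))$, the factor of neuron $k$ is
\[
\prod_{a=1}^n\exp\Big(u(t_a)-\int_{t_{a-1}}^{t_a}q(r,V_k(r))\,dr-\sum_{t_{a-1}<r\le t_a}\Delta U(r,V_k(r))\Big).
\]
Under $\WW$, condition on the initial state, on $t_1,\dots,t_n$ and on the paths of the other neurons. There is no autapse, so $b$ is then fixed. The pieces of $V_k$ are independent bridges, and the factor above averages to $\prod_ae^{u(t_a)}\ell(t_{a-1},t_a)$. The other factors form the density of $\PP^{\delta_{t_1}+\dots+\delta_{t_n}}$.

(ii) Put $h=t-s\le1$ and $M(s,t)=h+\sum_{s<r\le t}|\alpha(r)-\alpha(r^-)|$, which is bounded. By \eqref{eq:bridge}, $|\bar V(s+hx)-x|\le\sigma\sqrt h\,\|\mathbf b\|_\infty$. By (M1), replacing $\bar V$ by the straight line changes the exponent in $\ell$ by at most $C\sqrt h\,M(s,t)(1+\|\mathbf b\|_\infty^2)$. The variable $\|\mathbf b\|_\infty$ has a Gaussian tail. For small $h$, Jensen's inequality then gives
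\begin{equation}\label{eq:short}
\log\ell(s,t)=-\int_s^tq\Big(r,\frac{r-s}h\Big)dr-\sum_{s<r\le t}\Delta U\Big(r,\frac{r-s}h\Big)+O\big(\sqrt h\,M(s,t)\big).
\end{equation}
In particular $|\log\ell(s,t)|\le CM(s,t)$. With \eqref{eq:TV}, this gives the bound on products and the continuity at $s=t$. Continuity at $s<t$ follows from \eqref{eq:bridge} by dominated convergence.

(iii) Let $\{\cdot\}$ denote the fractional part. By \eqref{eq:short},
\[
\log\Pi_h=-\int_\cI q(r,\{r/h\})\,dr-\sum_{r\in\cI}\Delta U(r,\{r/h\})+O(\sqrt h).
\]
The integral tends to $\int_\cI Q(\alpha(r))\,dr$. Restrict to the event that there are exactly $n$ presynaptic spikes $r_1<\dots<r_n$ in $\cI$. By (AC), the Riemann--Lebesgue lemma and Weyl's criterion, the vector $(\{r_i/h\})_i$ becomes uniform on $[0,1]^n$, also after weighting $\PP^\nu$ by any fixed bounded variable. The function $(v_i)_i\mapsto e^{-\sum_i\Delta U(r_i,v_i)}$ is a uniform limit of polynomials with bounded random coefficients. In the limit it may therefore be replaced by its integral over $[0,1]^n$. We sum over $n$ using the bound of (ii).
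\end{proof}

\subsection{Presynaptic spikes carry the label of their synapse}

A spike of the presynaptic neuron $j$ at time $r$ makes $u$ jump by
\begin{equation}\label{eq:mark}
x=A_j\big(1-\alpha_j(r^-)\big)\neq0,\qquad A_j=\sigma^{-2}(1-\beta_j)\,G_j\,(E_j-\tfrac12).
\end{equation}
We call $x$ the \emph{mark} of the spike, and $(A_j,\beta_j,\tau_j)$ the \emph{type} of the synapse. Let $J$ be the set of all pairs $(r,x)$, without the label $j$, and let $J_\cI$ be its part with $r\in\cI$.

Two points $(r,x)$ and $(r',x')$ with $r<r'$ are \emph{linked with type} $(A,\beta,\tau)$ if
\begin{equation}\label{eq:link}
x'=A-(A-\beta x)\,e^{-(r'-r)/\tau}.
\end{equation}
We only use the finitely many types of the synapses onto $k$ in the two networks. A \emph{chain} is a connected component for these links.

\begin{lemma}\label{lem:label}
Almost surely, under $\PP$ and under every $\PP^\nu$, two points of $J$ are linked with a given type if and only if they are consecutive spikes at one synapse of that type. Almost surely, no mark belongs to a given finite set.
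\end{lemma}

\begin{proof}
By (AC), and since the statements are invariant under time shifts, it suffices to work under $\musp$. Consecutive spikes satisfy \eqref{eq:link}, by \eqref{eq:alpha}.

Conversely, let $(r,x)$ come from $i$ and $(r',x')$ from $j$. Let $(r'',x'')$ be the spike of $j$ preceding $r'$. Choose an interval with integer endpoints containing these three times; there are countably many choices. Condition on the state at its left end and on the order in which the neurons fire in it. Then \eqref{eq:link} is an analytic equation in the spike times. By (AC), it has probability zero unless it holds identically. Suppose that it does. We have
\[
x'=A_j-(A_j-\beta_jx'')\,e^{-(r'-r'')/\tau_j},\qquad A_j-\beta_jx''=A_j\alpha_j(r'')\ne0.
\]
Varying $r'$ gives $A=A_j$, $\tau=\tau_j$ and
\[
(A_j-\beta_jx'')\,e^{r''/\tau}=(A-\beta x)\,e^{r/\tau}.
\]
The left side is $A_j(1-\beta_j)e^{r''/\tau}$ plus a term that does not depend on $r''$. The right side depends only on the spikes of $i$ up to $r$. So $r''$ is one of these spikes, which forces $i=j$ and $r''=r$. Then $\beta=\beta_j$, since $x\ne0$.

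Finally, $x'$ is strictly monotone in $r'$, which proves the last claim.
\end{proof}

\subsection{Bursts of non-integer size}

\begin{proposition}\label{prop:burst}
We have $\sigma=\tilde\sigma$. Let $0=t_0<t_1<\dots<t_n=T$ have steps smaller than $h_0$, and let $Z$ be a bounded function of $\omega_{O\setminus k}$ on $(0,T]$. For $z\in\RR^n$ and $\nu=\sum_{a=1}^nz_a\delta_{t_a}$, put
\[
\cD(z)=\EE^\nu\Big[Z\,e^{\int u\,d\nu}\prod_{a=1}^n\ell(t_{a-1},t_a)\Big].
\]
Then $\cD(z)=\tilde\cD(z)$ for all $z\in\RR^n$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:dens}, the density of the first spike of $k$ is comparable to $p_\sigma$ near $0$. Hence $\sigma=\tilde\sigma$.

\emph{Positive integer sizes.} For $0=s_0<s_1\le\dots\le s_N$, with $s_N\ge T$ and steps smaller than $h_0$, consider
\[
\EE^{\delta_{s_1}+\dots+\delta_{s_N}}\Big[Z\prod_{a=1}^Ne^{u(s_a)}\ell(s_{a-1},s_a)\Big].
\]
The factors $p_\sigma$ in Lemma \ref{lem:dens}(i) are common to both networks, so this quantity is the same in both for almost every $(s_a)$. It is also continuous in $(s_a)$. Indeed, \eqref{eq:y} is continuous in $L^2$, uniformly in $y(0)$, so the driven law is continuous in total variation by Lemma \ref{lem:drift}. The integrand is bounded, and it is almost surely continuous at any given point, by (AC) and Lemma \ref{lem:dens}(ii). Equality therefore holds everywhere. Repeating each $t_a$ exactly $z_a$ times gives $\cD(z)=\tilde\cD(z)$ for positive integers $z_a$.

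\emph{Large sizes.} Let $\PP^\infty$ be the driven law in which every outgoing variable $y$ is set to $0$ at each $t_a$. Formula \eqref{eq:y} makes sense for complex $z$, and it is a polynomial in the numbers $\beta_{lk}^{z_a}$. It converges uniformly to the drive of $\PP^\infty$ as $\min_a\mathrm{Re}\,z_a\to\infty$. Apply Lemma \ref{lem:drift} under $\PP^\infty$. For some $z_*$, the function $\cD$ extends holomorphically to $\{\mathrm{Re}\,z_a>z_*\text{ for all }a\}$, and there
\[
|\cD(z)|\le C\exp\Big(C\sum_a\mathrm{Re}\,z_a\Big).
\]
The same holds for $\tilde\cD$. So $(\cD-\tilde\cD)\,e^{-C\sum_az_a}$ is bounded, holomorphic and zero at the integer points. A bounded holomorphic function on a right half-plane that vanishes at all large integers is zero. This is a case of Carlson's theorem \cite[\S5.8]{titchmarsh}. Applying it in each variable gives $\cD=\tilde\cD$ on $(z_*,\infty)^n$.

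\emph{All real sizes.} Lemma \ref{lem:drift}, applied under $\PP^\nu$, shows that $\cD$ is real analytic near every $z\in\RR^n$, and so is $\tilde\cD$. The identity extends to $\RR^n$.
\end{proof}

\paragraph{Remark.} The passage from integer to real $z$ recalls the replica method of statistical physics. Saturation is what justifies it here. At $z=0$, the neuron samples its input at the times $t_a$ and sends nothing to the network.

\subsection{Detecting the presynaptic spikes}

A burst of size $-z$, followed a time $h$ later by one of size $z$, measures the increment of $u$ between them. Its effect on the network is small, but so is the chance of catching a presynaptic spike. The two can be separated because, to each order, the effect on the network involves only finitely many exponentials in $z$, whereas the marks have no atoms.

\begin{proposition}\label{prop:detect}
Let $0<s\le t\le T$ be dyadic with $t-s<h_0$, and put $\cI=(0,T]\setminus(s,t]$. Let $\nu$ be a finite, possibly empty, sum of unit masses at dyadic points of $\cI$. For every function $H\ge0$ of $J_\cI$ and of $\omega_{O\setminus k}$ on $(0,T]$,
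\begin{equation}\label{eq:key}
\EE^\nu\big[H\,e^{\int u\,d\nu}\,\ell(s,t)\,\Theta(\cI)\big]
=\tilde\EE^\nu\big[H\,e^{\int\tilde u\,d\nu}\,\tilde\ell(s,t)\,\tilde\Theta(\cI)\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $h$ be a small negative power of $2$. We apply Proposition \ref{prop:burst} to the grid of multiples of $h$ in $(0,T]$ that lie outside $(s,t)$, with $Z\ge0$. Put
\[
Z_h=Z\,e^{\int u\,d\nu}\,\ell(s,t)\,\Pi_h.
\]
These variables are uniformly bounded.

\emph{Step 1: pairs of opposite bursts.} Fix $n\ge1$ and distinct cells $(s_i,s_i+h]\subset\cI$ with $s_i>0$, for $i=1,\dots,n$. For $z\in\RR^n$, put
\[
\nu_z=\nu+\sum_iz_i(\delta_{s_i+h}-\delta_{s_i}),\qquad d_i=u(s_i+h)-u(s_i).
\]
Write $d\PP^{\nu_z}/d\PP^\nu=e^{X(z)}$ on $[0,T]$. By Proposition \ref{prop:burst}, the two networks give the same value to
\begin{equation}\label{eq:pair}
\EE^\nu\big[Z_h\,e^{X(z)}\,e^{\sum_iz_id_i}\big].
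\end{equation}

\emph{Step 2: the effect on the network.} Let $\zeta=\sum_iz_i\un_{[s_i,s_i+h)}$. Then $\nu_z(r,r']=\nu(r,r']+\zeta(r)-\zeta(r')$. By \eqref{eq:y}, for bounded $z$, the difference $y^{\nu_z}-y^\nu$ is $O(1)$ on the chosen cells and $O(h)$ elsewhere. Lemma \ref{lem:drift} gives $\|X(z)\|_p=O(\sqrt h)$ for every finite $p$, uniformly in the choice of cells. With $Y(z)=\sum_{a=1}^{2n}X(z)^a/a!$, it also gives
\begin{equation}\label{eq:rem}
\big\|e^{X(z)}-1-Y(z)\big\|_1\le\big\||X(z)|^{2n+1}(1+e^{X(z)})\big\|_1=O(h^{n+1/2}).
\end{equation}
As a function of $z$, $y^{\nu_z}$ is a linear combination of the exponentials $\beta_{lk}^{z_i-z_{i'}}$, where $0\le i,i'\le n$ and $z_0=0$. The variable $X(z)$ is quadratic in these drives. Hence there is a finite set $\Gamma\subset\RR$, containing $0$, such that
\[
Y(z)=\sum_{\gamma\in\Gamma^n}Y_\gamma\,e^{\gamma\cdot z}.
\]
The set $\Gamma$ depends only on $n$ and on the numbers $\beta_{lk}$, and we take it common to both networks. These exponentials are linearly independent. So each $Y_\gamma$ is a fixed linear combination of finitely many values $Y(z)$, and $\|Y_\gamma\|_p=O(\sqrt h)$. There are $O(h^{-n})$ choices of cells. Taking $p=4n$, we obtain
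\begin{equation}\label{eq:max}
\EE^\nu\max_{\text{cells}}|Y_\gamma|=O(h^{1/4}).
\end{equation}

\emph{Step 3: cancelling this effect.} Let $\psi_0(x)=\prod_{\gamma\in\Gamma}(e^x-e^\gamma)^2$. For $i=1,\dots,n$, let $\psi_i$ be $\psi_0$ times an arbitrary polynomial in $e^x$. Expand $\prod_i\psi_i(x_i)=\sum_zc_ze^{z\cdot x}$, a finite sum, and combine the quantities \eqref{eq:pair} with the coefficients $c_z$. By \eqref{eq:rem} the result is
\[
\EE^\nu\Big[Z_h\prod_i\psi_i(d_i)\Big]
+\sum_{\gamma\in\Gamma^n}\EE^\nu\Big[Z_hY_\gamma\prod_i\psi_i(d_i+\gamma_i)\Big]+O(h^{n+1/2}).
\]
Multiply by $\varphi(s_1,\dots,s_n)$, where $\varphi$ is continuous, and sum over the choices of cells. The last term contributes $O(\sqrt h)$. Since $\psi_i$ vanishes on $\Gamma$, we have $|\psi_i(d_i+\gamma_i)|\le C|d_i|$. The sum of $\prod_i|d_i|$ over all choices is bounded, by \eqref{eq:TV}. So the middle term contributes $O(h^{1/4})$, by \eqref{eq:max}.

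In the first term, a cell without a presynaptic spike has $\psi_i(d_i)=O(h^2)$, because $\psi_i$ has a double zero at $0$. The sum over cells therefore converges, boundedly and almost surely, to the corresponding sum over points of $J_\cI$. By Lemma \ref{lem:dens}(iii), both networks give the same value to
\[
\EE^\nu\Big[Z\,e^{\int u\,d\nu}\,\ell(s,t)\,\Theta(\cI)\sum\varphi(r_1,\dots,r_n)\prod_i\psi_i(x_i)\Big],
\]
where the sum runs over $n$-tuples of distinct points $(r_i,x_i)$ of $J_\cI$. For $n=0$ this follows directly from Proposition \ref{prop:burst} and Lemma \ref{lem:dens}(iii).

\emph{Step 4: from moments to laws.} The marks are bounded, and they avoid the zeros of $\psi_0$ by Lemma \ref{lem:label}. By the Weierstrass theorem, the factorial moment measures of $J_\cI$ under the two weighted laws agree on $\{|x_i|\ge\eta\text{ for all }i\}$, for every $n$ and every $\eta>0$. By \eqref{eq:TV}, at most $C/\eta$ points have $|x|\ge\eta$. So, for bounded $\chi$ vanishing on $\{|x|<\eta\}$, the product $\prod_{J_\cI}(1+\chi(r,x))$ expands into factorial sums of bounded order, and its weighted expectations agree. These generating functionals determine the weighted law of $J_\cI$. As $Z$ is arbitrary, \eqref{eq:key} follows.
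\end{proof}

\section{Reconstruction of the network and of its response}\label{sec:recon}

The weight $\Theta$ in \eqref{eq:key} depends on unknown parameters. We first show that it is the same in both networks.

\subsection{The synapses}

For $m\ge1$, let $\cA$ be the event that $J_{(0,1]}$ consists of exactly $m$ chains, each with at least two points, whose types are $(A_j,\beta_j,\tau_j)$, $j=1,\dots,m$.

\begin{proposition}\label{prop:syn}
We have $m=\tilde m$, and the presynaptic neurons can be numbered so that $(G_j,E_j,\tau_j,\beta_j)$ agree for all $j$. If $m\ge1$, then $u$ and $Q$ are the same functions of $\alpha$ in both networks. Moreover, for every finite sum $\nu$ of unit masses, the laws of $(\omega_{O\setminus k},J)$ under $\PP^\nu$ and $\tilde\PP^\nu$ agree on $\cA$.
\end{proposition}

\begin{proof}
We use \eqref{eq:key} with $s=t$, so that $\ell(s,t)=1$ and $\cI=(0,T]$.

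\emph{Types.} Suppose $m\ge1$. By Lemma \ref{lem:label}, in the first network $\cA$ is the event that each presynaptic neuron fires at least twice in $(0,1]$. It has positive probability by (AC). By \eqref{eq:key} it also has positive probability in the second network, so $\tilde m\ge m$. By symmetry $m=\tilde m$ in all cases, and we can number the synapses so that their types agree. Assume from now on that $m\ge1$.

On $\cA$, formula \eqref{eq:mark} recovers the path of $\alpha$ from $J$, up to a permutation of synapses of equal type. Within one network, such synapses have the same $E$ by (M3), hence the same $G$. So $b$, $u$, $Q(\alpha)$, $\ell$ and $\Theta$ are functions of $J$ on $\cA$, and so are their analogues for the second network. Since
\[
u=\frac1{\sigma^2}\int_0^1F+\sum_j\frac{A_j}{1-\beta_j}\,\alpha_j,
\]
the difference $u-\tilde u$ is a constant $\kappa$. Put $\Lambda_T=\Theta((0,T])/\tilde\Theta((0,T])$. For dyadic $T\ge1$, \eqref{eq:key} becomes
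\begin{equation}\label{eq:RN}
\tilde\EE^\nu[H\un_\cA]=e^{\kappa\,\nu(0,T]}\,\EE^\nu[H\un_\cA\Lambda_T].
\end{equation}
The choices $\nu=0$ and $\nu=\delta_T$ give the same laws for the spikes on $(0,T]$. Hence $\kappa=0$.

\emph{The polynomial $Q$.} The idea is that presynaptic neurons which have just fired stay silent for a short time. Suppose that $R=\tilde Q-Q$ is not the zero polynomial. Fix an initial state in the support of $\rho$. If neuron $j$ fires exactly at a time $s_j\in(0,1)$ and at time $1$, then $\alpha_j(1)$ is a strictly increasing function of $s_j$. So we can choose the $s_j$ such that $R(\alpha(1))\ne0$. Say $R(\alpha(1))>2\eta>0$; the other sign is treated in the same way. For small dyadic $\eps$, let
\[
\cB_\eps=\cA\cap\{R(\alpha(1))>\eta\}\cap\{\text{every presynaptic neuron fires in }(1-\eps,1]\}.
\]
This event is determined by $J_{(0,1]}$.

We claim that $\PP^0(\cB_\eps)\ge c\,\eps^{2m}$. Consider the smaller event $\cB'$ on which the initial state is near the chosen one, each $j$ fires exactly twice, near $s_j$ and in $(1-\eps,1]$, and all potentials stay above a large negative constant. By independence, $\WW(\cB')\ge c\,\eps^m$. The drifts are bounded on $\cB'$, so the Cauchy--Schwarz inequality gives
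\[
\WW(\cB')^2\le\PP^0(\cB')\;\EE_\WW\Big[\un_{\cB'}\frac{d\WW}{d\PP^0}\Big]\le C\,\PP^0(\cB').
\]
This proves the claim.

To fire twice in $(1-\eps,1+\eps]$, a neuron must cross $[0,1]$, where its drift is bounded, in time at most $2\eps$. This has probability $O(e^{-c/\eps})$. Outside this event, on $\cB_\eps$, there is no presynaptic spike in $(1,1+\eps]$, and
\[
\Lambda_{1+\eps}/\Lambda_1=\exp\int_1^{1+\eps}R(\alpha(t))\,dt\ge1+\eta\eps/2.
\]
Apply \eqref{eq:RN} with $\nu=0$ and $H=\un_{\cB_\eps}$, for $T=1$ and for $T=1+\eps$. Since $\Lambda$ lies between two positive constants,
\[
0=\EE^0\big[\un_{\cB_\eps}(\Lambda_{1+\eps}-\Lambda_1)\big]\ge c\,\eps^{2m+1}-Ce^{-c/\eps}.
\]
This is false for small $\eps$. Hence $Q=\tilde Q$.

\emph{Conclusion.} The coefficient of $\alpha_j^2$ in $Q$ is
\[
\frac{G_j^2}{2\sigma^2}\Big(\big(E_j-\tfrac12\big)^2+\tfrac1{12}\Big).
\]
The type gives $G_j(E_j-\frac12)$, so $G_j=\tilde G_j$ and $E_j=\tilde E_j$. The jumps $\Delta U$ then agree too, and $\Lambda_T=1$. Now \eqref{eq:RN} proves the last claim when the atoms of $\nu$ are dyadic. The general case follows by continuity in total variation on bounded intervals.
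\end{proof}

\subsection{The current-voltage curve}

We first solve an inverse problem for one neuron with a known decaying conductance.

\begin{lemma}\label{lem:single}
Let $F,\tilde F$ satisfy (M1), and let $E\notin(0,1)$ and $\sigma,\tau,h_0>0$. Let $\vartheta$ be the first time at which the solution of
\[
dV=\big(F(V)+a\,e^{-t/\tau}(E-V)\big)\,dt+\sigma\,dB,\qquad V(0)=0,
\]
reaches $1$. Suppose that, for every $a\ge0$, the law of $\vartheta$ restricted to $(0,h_0)$ is the same for $F$ and for $\tilde F$. Then $F=\tilde F$ on $(-\infty,1]$.
\end{lemma}

\begin{proof}
\emph{Between reset and threshold.} Fix $\xi>0$. Put $w(v)=\sqrt{(E-v)^2+\xi}$ and choose $L>\int_0^1dv/w(v)$. Let $\EE_a$ refer to the diffusion $dV=a\,w(V)\,dt+\sigma\,dB$ started from $0$. Girsanov's theorem and It\^o's formula give
\begin{equation}\label{eq:tilt}
\EE\big[e^{-a^2\xi\vartheta/(2\sigma^2)};\ \vartheta\le L/a\big]
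=e^{ac_0}\,\EE_a\big[e^{\Xi_0+\Xi_F};\ \vartheta\le L/a\big],
\end{equation}
where $c_0=\sigma^{-2}\int_0^1(E-v-w(v))\,dv$ and
\begin{align*}
\Xi_F&=\frac1{\sigma^2}\int_0^1F-\int_0^\vartheta\Big[\frac{a\,e^{-t/\tau}}{\sigma^2}F(V)(E-V)+\frac{F(V)^2}{2\sigma^2}+\frac{F'(V)}2\Big]dt,\\
\Xi_0&=\frac a{\sigma^2}\big(e^{-\vartheta/\tau}-1\big)\big(E-\tfrac12\big)
+\int_0^\vartheta\Big[\frac{a^2(1-e^{-2t/\tau})}{2\sigma^2}(E-V)^2\\
&\hspace{4.2cm}+\frac a2\big(e^{-t/\tau}+w'(V)\big)+\frac{a\,e^{-t/\tau}}{\sigma^2\tau}\Big(EV-\frac{V^2}2\Big)\Big]dt.
\end{align*}
Let $a\to\infty$. In the time variable $at$, the auxiliary diffusion has drift $w$ and noise $\sigma/\sqrt a$. It converges in probability to the solution of $\dot v=w(v)$, and $a\vartheta\to\int_0^1dv/w$. Thus $\Xi_0$ tends to a constant that does not depend on $F$, and
\[
\Xi_F\longrightarrow\frac1{\sigma^2}\int_0^1F(v)\Big(1-\frac{E-v}{w(v)}\Big)dv.
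\]
Since $w>0$, we have $\sigma B(t)\le V(t)\le1$ up to time $\vartheta$. On $\{\vartheta\le L/a\}$ this gives $|\Xi_0|+|\Xi_F|\le C(1+\sup_{t\le L/a}B(t)^2)$. So the integrands in \eqref{eq:tilt} are uniformly integrable for large $a$. The left side of \eqref{eq:tilt} is the same for $F$ and $\tilde F$ once $L/a<h_0$. Hence
\[
\int_0^1(F-\tilde F)(v)\Big(1-\frac{E-v}{\sqrt{(E-v)^2+\xi}}\Big)dv=0\qquad\text{for all }\xi>0.
\]
Expanding in powers of $\xi^{-1/2}$ gives $\int_0^1(F-\tilde F)(v)\,(E-v)^{2n+1}dv=0$ for all $n\ge0$. As $E\notin(0,1)$, the function $(E-v)^2$ is injective on $[0,1]$. The Weierstrass theorem gives $F=\tilde F$ on $[0,1]$.

\emph{Below the reset.} Take $a=0$ and put $\Phi(v)=\sigma^{-2}\int_0^vF$. The generator killed at $1$ is self-adjoint and nonpositive in $L^2((-\infty,1),e^{2\Phi}dv)$, and this space contains the constants by (M1). Evaluation at $0$ is continuous in the graph norm. So $\PP(\vartheta>t)$ is analytic in $t>0$, and the two laws of $\vartheta$ agree on the whole half-line.

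For $\lambda>0$, let $g_\lambda(v)$ be the expectation of $e^{-\lambda\vartheta}$ starting from $v$. It is bounded and positive, it solves $\frac{\sigma^2}2g''+Fg'=\lambda g$, and $g_\lambda(1)=1$. We know that $g_\lambda(0)=\tilde g_\lambda(0)$ and that the two equations coincide on $[0,1]$. By the maximum principle, $g_\lambda=\tilde g_\lambda$ on $[0,1]$. The function $\phi=e^\Phi g_\lambda$ belongs to $L^2(-\infty,0)$ and solves
\[
-\phi''+W\phi=-\frac{2\lambda}{\sigma^2}\,\phi,\qquad W=\frac{F^2}{\sigma^4}+\frac{F'}{\sigma^2}.
\]
Moreover $\phi'(0)/\phi(0)=\tilde\phi'(0)/\tilde\phi(0)$ for all $\lambda>0$.

We now apply the Borg--Marchenko theorem (see \cite{gs}) in the following form. Two continuous potentials on a half-line, bounded below, are equal if their Weyl functions agree for all sufficiently negative values of the spectral parameter. The Weyl function is the logarithmic derivative, at the endpoint, of the square integrable solution. Thus $W=\tilde W$ on $(-\infty,0]$. So $F$ and $\tilde F$ solve the same Riccati equation there, with the same value at $0$, and they are equal.
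\end{proof}

To use this lemma we need an interspike interval during which the input is known. The marks observed after the interval certify that no presynaptic spike occurred in it.

\begin{proposition}\label{prop:F}
If $m\ge1$, then $F=\tilde F$ on $(-\infty,1]$.
\end{proposition}

\begin{proof}
Let $\eps<h_0$ be dyadic. Apply \eqref{eq:key} with $\nu=0$, $s=1$, $t=1+\eps$ and $T=2$. Let $\cC$ be the event that $\cA$ holds and that the last point of each chain of $J_{(0,1]}$ is linked to a point of $J_{(1+\eps,2]}$. This event is determined by $J_\cI$. By Lemma \ref{lem:label}, it says that $\cA$ holds and that every presynaptic neuron is silent in $(1,1+\eps]$ and fires in $(1+\eps,2]$.

On $\cC$ we have $J_\cI=J_{(0,2]}$, and $\ell(1,1+\eps)$ is a deterministic function $\ell_\eps(\alpha(1))$. By Proposition \ref{prop:syn}, the two laws of $J$ and the two weights $\Theta(\cI)$ agree on $\cC$. So \eqref{eq:key} gives
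\[
\ell_\eps(\alpha(1))=\tilde\ell_\eps(\alpha(1))
\]
almost surely on $\cC$. On $\cA$, the event $\cC$ has positive conditional probability given the process up to time $1$. The equality therefore holds almost surely on $\cA$. It holds for all dyadic $\eps$ at once, hence for all $\eps<h_0$ by continuity.

For $\mathbf a\in\RR^m$, consider one neuron started from $0$ with the prescribed input $\alpha_j(t)=\mathbf a_je^{-t/\tau_j}$. Let $P_\eps(\mathbf a)$ be the probability that it fires before time $\eps$. As in Lemma \ref{lem:dens}(i), its first passage density is $p_\sigma e^u\ell$. Since $u=\tilde u$, we get $P_\eps(\alpha(1))=\tilde P_\eps(\alpha(1))$ almost surely on $\cA$.

On $\cA$, the law of $\alpha(1)$ is absolutely continuous. This follows from (AC), because $\alpha_j(1)$ has a positive derivative with respect to the last spike time of $j$. So $P_\eps=\tilde P_\eps$ on a set of positive Lebesgue measure. Both functions are real analytic on $\RR^m$ by Lemma \ref{lem:drift}, so they agree everywhere. Take $\mathbf a=(a/G_1,0,\dots,0)$ and apply Lemma \ref{lem:single}.
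\end{proof}

\subsection{Moving upstream}\label{sec:up}

The next statement allows us to treat the presynaptic neurons as if they were recorded.

\begin{proposition}\label{prop:joint}
If $m\ge1$, the numbering in Proposition \ref{prop:syn} can be chosen so that $(\omega_O,\omega_1,\dots,\omega_m)$ has the same stationary law in both networks.
\end{proposition}

\begin{proof}
By Propositions \ref{prop:syn} and \ref{prop:F}, the drift $b$, and hence $u$ and $\ell$, are the same functions of $J$ on $\cA$ in both networks. Let $T\ge1$ and let $H\ge0$ be a function of $(\omega_O,J)$ on $(0,T]$. Apply Lemma \ref{lem:dens}(i) to $H\un_\cA\un_{\{t_{n-1}\le T<t_n\}}$, use the last claim of Proposition \ref{prop:syn}, and sum over $n$. This shows that the laws of $(\omega_O,J)$ on $(0,\infty)$ under $\PP$ and $\tilde\PP$ agree on $\cA$.

Let $\pi$ be the stationary law of $(\omega_O,\omega_1,\dots,\omega_m)$ in the first network. Fix a countable family of bounded local observables that determines such laws. Consider the event that $\cA$ holds and that the chains of $J$ can be numbered, respecting types, so that $\omega_O$ and the chains have the time averages prescribed by $\pi$. By Lemmas \ref{lem:erg} and \ref{lem:label}, its probability under $\PP$ is $\PP(\cA)>0$. It therefore has positive probability under $\tilde\PP$. In the second network, for each of the finitely many numberings, the time averages are almost surely those of the corresponding stationary law. One of these laws must be $\pi$. Renumbering synapses of equal type does not change their parameters.
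\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume (a). Call \emph{matching} an injection $\iota$, from a set $O'\supset O$ of neurons of the first network into the second, which is the identity on $O$ and under which $\omega_{O'}$ and $\tilde\omega_{\iota(O')}$ have the same stationary law. The identity on $O$ is a matching. All the results since section \ref{sec:setup} apply to any matching, with $O'$ in place of $O$.

Take $k\in O'$ that has not yet been treated. Proposition \ref{prop:burst} gives $\sigma_k=\tilde\sigma_{\iota(k)}$. If $k$ is a source, so is $\iota(k)$ by Proposition \ref{prop:syn}, and their interval laws agree because their trains have the same law. Otherwise, Propositions \ref{prop:syn}, \ref{prop:F} and \ref{prop:joint} give $F_k=\tilde F_{\iota(k)}$, together with a bijection between the presynaptic neurons that preserves the synaptic parameters and the joint law with $\omega_{O'}$.

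Distinct neurons almost surely have distinct trains, by (AC) and Lemma \ref{lem:erg}. So a presynaptic neuron of $k$ equals $l\in O'$ exactly when its partner equals $\iota(l)$. The bijection therefore extends $\iota$ to a matching that includes all presynaptic neurons of $k$. After finitely many steps every matched neuron has been treated. The matching is then an isomorphism between the two upstream networks, and (b) holds.

Assume (b), and start both upstream networks with all variables equal to $0$. The sources emit independent renewal trains with the same laws. The other neurons are driven by these trains and by independent noises through the same equations. So the upstream trains and the potentials of the neurons that are not sources have the same joint law in both networks. By the convergence of time averages in Lemma \ref{lem:erg}, they also have the same joint stationary law. This gives (a).

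Finally, if (a) fails, the time average of some observable of $\omega_O$ has different almost sure limits in the two networks, from any initial states. The two laws are then mutually singular.
\end{proof}

\subsection{The response to a stimulus}

\begin{proof}[Proof of Corollary \ref{cor:resp}]
We have just seen that the upstream trains and the potentials of the neurons that are not sources have the same joint stationary law. For such a neuron, \eqref{eq:V} expresses the increments of $B_k$ through these variables, by the same formula in both networks. Up to time $t$, the law under the stimulus has density
\[
\exp\sum_k\Big(\frac1{\sigma_k}\int_{t_0}^tS_k\,dB_k-\frac1{2\sigma_k^2}\int_{t_0}^tS_k^2\,ds\Big)
\]
with respect to $\musp$. This proves the first claim.

Let $f_t$ be the observable shifted to time $t$. Differentiating the density in the amplitude of $S$ gives the usual response formula for Gaussian noise,
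\begin{equation}\label{eq:kubo}
\delta^{(1)}[f](t)=\sum_k\frac1{\sigma_k}\,\mathrm{Cov}_{\musp}\Big(f_t,\int_{t_0}^tS_k\,dB_k\Big).
\end{equation}
By It\^o's isometry, each term is a bounded linear form of $S_k\in L^2(-\infty,t)$. The Riesz theorem and stationarity put it in the form \eqref{eq:conv}. The right side of \eqref{eq:kubo} is the same in both networks, so the kernels are the same.
\end{proof}

\section{Discussion}\label{sec:disc}

The response formula of \cite{cac} requires a conjugate observable, which is computed there from a known model. In \eqref{eq:kubo}, this role is played by the conditional expectation of $\sum_k\sigma_k^{-1}\int S_k\,dB_k$ given the spikes. For the networks of section \ref{sec:model} and for stimuli that avoid the sources, we have shown that it is fixed by the spontaneous statistics of one neuron. Only the conversion of a physical current into the units of \eqref{eq:V} has to be calibrated separately.

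\paragraph{Synaptic and effective connectivity.}
Couplings defined from a few correlation functions change with the set of recorded neurons \cite{brinkman}. In our class of models the complete law of one train has no such ambiguity. It distinguishes direct synapses, common input and feedback loops, even when many neurons have identical parameters. By the converse part of Theorem \ref{th:main}, the only information lost concerns the neurons that are not upstream and those features of a source that do not affect its interval law.

\paragraph{The assumptions.}
The model differs from the gIF model of \cite{cac} in two respects that matter for the proof. First, there is no absolute refractory period, so arbitrarily fast bursts have positive probability. Second, conductances saturate instead of adding linearly. Saturation gives the bound \eqref{eq:TV}, the labels of Lemma \ref{lem:label} and the growth estimate needed for Carlson's theorem. We do not know whether Theorem \ref{th:main} holds with a refractory period or with linear summation. Delays, electric synapses and reversal potentials between reset and threshold are not treated.

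\paragraph{Data.}
Theorem \ref{th:main} is a uniqueness result. Its proof uses very rare bursts and analytic continuation, and it does not provide a practical estimator. It shows that, within this class, two circuits that differ in the sense of the theorem are always separated by a long enough recording of one neuron. How the required duration grows with the depth of the hidden circuit remains open.

\section*{List of Abbreviations}

\noindent\textbf{IF} \quad Integrate-and-Fire

\noindent\textbf{gIF} \quad generalized Integrate-and-Fire

\end{document}
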